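\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{note}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CR}{\sigma_{\mathrm{CR}}}
\newcommand{\err}{\tilde{\theta}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Asymptotic Efficiency of the Recursive Least-Squares Algorithm for ARX Systems Under Second Moments and Minimal Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

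\begin{abstract}
This paper studies how closely the recursive least-squares (RLS) algorithm, run without projection, approaches the Cram\'er--Rao lower bound (CRLB) for autoregressive systems with exogenous inputs (ARX systems) and Gaussian noise.
For signals produced by stable linear filters, Liu, Ke and Zhao established that the bound is attained under quasi-stationarity, persistent excitation and bounded moments of order twenty.
We show that uniform square integrability suffices, and that quasi-stationarity and persistent excitation can be replaced by the sole requirement that the CRLB tends to zero.
More precisely, the relative gap between the mean square error matrix and the CRLB is at most a constant times $\sup_j\E[e_j^2\min\{1,e_j^2/\lambda_k\}]$, where $e_j$ are the input innovations and $\lambda_k$ is the smallest eigenvalue of the expected Gram matrix of the regressors.
This order is attained for every innovation law.
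In the original quasi-stationary setting, we also prove that $\nu\ge2$ bounded moments give convergence of the moments of the normalized error up to order $2\nu$, and in general no further.
\end{abstract}

\section{Introduction}

The RLS algorithm is the standard online estimator for ARX systems \cite{ljung}, and its accuracy is usually measured against the CRLB. The comparison can be made in two ways:

\romannumeral1) In the distribution sense, the estimation error normalized by the CRLB should converge to a standard Gaussian vector.

\romannumeral2) In the covariance sense, the second moment matrix of this normalized error should converge to the identity.

The first property is well understood through martingale limit theory \cite{laiwei}. The second is more delicate, because rare samples with a nearly singular Gram matrix can dominate the mean square error. The classical analysis \cite{ljung} confines the estimates to a known compact set. Liu, Ke and Zhao \cite{lkz} removed this projection for quasi-stationary, persistently exciting signals with bounded moments of order $4\gamma$. Their main theorem gives efficiency in the distribution sense under eight moments and in the covariance sense under twenty. They also obtain $L^{\gamma/2}$ convergence, and they ask whether the excitation conditions can be relaxed. Their result has since been applied to one-bit identification, under moments of all orders \cite{lksz}.

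Several other works are close to this problem. In time series analysis, moments of least-squares estimates are controlled through negative moments of the Gram matrix \cite{bp,fw,ci}. This relies on regularity of the underlying distributions, which discrete inputs do not have. For independent, identically distributed regressors, Mourtada \cite{mourtada} bounds the second-order term of the risk under a small-ball condition and four moments. Zhou and Tu \cite{zt} give finite-sample error bounds for linear systems at the scale of the central limit theorem. Liu, Wang and Mu \cite{lwm} need only $2+\delta$ moments and allow non-Gaussian noise and growing model order, with conclusions that hold in probability. To our knowledge, none of these works gives efficiency in the covariance sense for ARX systems under second moments, or under arbitrarily weak excitation.

This paper provides both, together with the exact rate. Let $e_j$ denote the innovations of the input, and let $\lambda_k$ be the smallest eigenvalue of the expected Gram matrix. As in \cite{lkz}, the noise is Gaussian and the signals come from stable linear filters. There are three findings:

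\romannumeral1) If $\{e_j^2\}$ is uniformly integrable and $\lambda_k\to\infty$, however slowly, then the RLS algorithm is asymptotically efficient in both senses. The signals need not be quasi-stationary, and their deterministic part need not be bounded. The conclusion fails if the variances are merely bounded.

\romannumeral2) The relative gap to the CRLB is $O(\varepsilon(\lambda_k))$, where $\varepsilon(x)=\sup_j\E[e_j^2\min\{1,e_j^2/x\}]$. For every innovation law there is a system whose gap has exactly this order. In particular, for identically distributed innovations, the gap is $O(1/\lambda_k)$ for all systems if and only if the fourth moment is finite.

\romannumeral3) In the setting of \cite{lkz}, bounded moments of order $4\gamma$ give $L^{8\gamma}$ convergence at the optimal rate, in place of $L^{\gamma/2}$. All moments up to order $8\gamma$ converge to those of the efficient Gaussian law, and this order cannot be increased.

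The method is to compare the Gram matrix with its mean from below only. That lower bounds require few moments is known for independent samples \cite{km,oliveira}. Here we prove a version for linear processes with an arbitrary deterministic part. Its uniformity allows us to condition on the input innovations, treat the noise by exact Gaussian formulas, and average afterwards.

Section \ref{sec_problem} describes the model and the assumptions. Section \ref{sec_main} proves the results and their sharpness. Section \ref{sec_conclusion} concludes, and the Appendix states the standard inequalities that are used.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The symbol $\preceq$ is the positive semidefinite order, $I$ is the identity matrix, and $I_{\{\cdot\}}$ is an indicator. The letters $c,C$ denote positive constants that do not depend on $k$ and may change between occurrences.

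\section{Problem Formulation}\label{sec_problem}

The system to be identified is
\begin{align}\label{model}
A(z)y_k=B(z)u_k+d_k,\qquad k\ge1,
\end{align}
where $z$ is the backward shift, $A(z)=1+a_1z+\dots+a_mz^m$ and $B(z)=b_1z+\dots+b_nz^n$. We set $y_k=0$ for $k\le0$ and $u_k=0$ for $k<0$. Let $N\triangleq m+n$ and
\[
\theta\triangleq[a_1,\dots,a_m,b_1,\dots,b_n]^T,\qquad
\phi_k\triangleq[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T,
\]
so that $y_k=\phi_k^T\theta+d_k$. Given a deterministic $\hat\theta_0\in\R^N$ and a deterministic positive definite $P_0$, the RLS algorithm is
\begin{align*}
\hat\theta_k=\hat\theta_{k-1}+P_k\phi_k\big(y_k-\phi_k^T\hat\theta_{k-1}\big),\qquad
P_k=P_{k-1}-\frac{P_{k-1}\phi_k\phi_k^TP_{k-1}}{1+\phi_k^TP_{k-1}\phi_k}.
\end{align*}
Write $G_k\triangleq\sum_{l=1}^k\phi_l\phi_l^T$ and $\err_k\triangleq\hat\theta_k-\theta$. The recursion has the well-known solution \cite{ljung}
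\begin{align}\label{error}
P_k^{-1}=P_0^{-1}+G_k,\qquad
\err_k=P_k\Big(\sum_{l=1}^k\phi_ld_l+P_0^{-1}\err_0\Big).
\end{align}

\begin{assum}\label{ass_noise}
The noise $\{d_k\}_{k\ge1}$ consists of independent $\mathcal N(0,\delta_d^2)$ variables, $\delta_d>0$. The input innovations $\{e_k\}_{k\ge0}$ are independent of one another and of the noise, with zero mean and unit variance, and $\{e_k^2\}$ is uniformly integrable.
\end{assum}

\begin{assum}\label{ass_gain}
There are deterministic vectors $\mu_l,g_{l,j},h_{l,j}\in\R^N$ such that
\[
\phi_l=\mu_l+\sum_{j=0}^{l-1}g_{l,j}e_j+\sum_{j=1}^{l-1}h_{l,j}d_j,\qquad l\ge1 .
\]
Both filters have finite gain: for some $\kappa>0$ and all finitely supported real sequences $\{x_j\}$,
\[
\sum_l\Big\|\sum_{j<l}g_{l,j}x_j\Big\|^2\le\kappa^2\sum_jx_j^2,\qquad
\sum_l\Big\|\sum_{j<l}h_{l,j}x_j\Big\|^2\le\kappa^2\sum_jx_j^2 .
\]
\end{assum}

These two assumptions describe all the structure needed for efficiency. The next one is used only for higher moments of the error.

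\begin{assum}\label{ass_pe}
The sequence $\{\mu_l\}$ is bounded, $\|g_{l,j}\|\le f_{l-j}$ for a summable sequence $\{f_i\}_{i\ge1}$, and $\E[G_k]/k$ converges to a positive definite matrix $R$.
\end{assum}

\begin{note}\label{rem_compare}
In \cite{lkz}, the signals are outputs of uniformly stable filters driven by a bounded sequence and by an independent sequence with $4\gamma$ moments. They are also quasi-stationary and persistently exciting. The joint law of the driving sequence and the noise is left implicit there, although some condition is needed to exclude an input that anticipates the noise. Our formulation allows the driving sequence to be independent of the noise, or to be the noise itself. The second case is forced if the representation in \cite{lkz} is read literally and $d_k$ is independent of the earlier driving variables, since $d_k=A(z)y_k-B(z)u_k$ is then a multiple of the current one. Uniformly stable filters have finite gain by Young's inequality. Hence, in either case, the conditions of \cite{lkz} imply Assumptions \ref{ass_noise}--\ref{ass_pe}. Stabilizing linear feedback is allowed.
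\end{note}

\begin{defn}
The excitation level is $\lambda_k\triangleq\lmin(\E[G_k])$. When $\lambda_k>0$, the CRLB is $\CR(k)\triangleq\delta_d^2(\E[G_k])^{-1}$, as in \cite{ljung,lkz}.
\end{defn}

Thus $\lambda_k\to\infty$ holds exactly when $\CR(k)\to0$.

\begin{defn}
Let $\psi(x)\triangleq\min\{x^2,|x|\}$. For $x\ge1$, define
\[
\varepsilon(x)\triangleq\sup_j\E\big[e_j^2\min\{1,e_j^2/x\}\big]=x\sup_j\E\big[\psi(e_j^2/x)\big].
\]
\end{defn}

Truncated moments of this kind are familiar from rates in the central limit theorem \cite{hall}. Uniform integrability gives $\varepsilon(x)\to0$ as $x\to\infty$. We will use $\psi(x+y)\le4\psi(x)+4\psi(y)$ and
\begin{align}\label{eps}
\E\big[e_j^4I_{\{e_j^2\le x\}}\big]\le x\varepsilon(x),\qquad
\E\big[e_j^2I_{\{e_j^2>x\}}\big]\le\varepsilon(x),\qquad
\frac1{4x}\le\varepsilon(x).
\end{align}
The last inequality holds because $x\varepsilon(x)\ge\frac12\E[e_j^2I_{\{e_j^2\ge1/2\}}]\ge\frac14$.

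\section{Main results}\label{sec_main}

The analysis has four steps:

\romannumeral1) We bound the lower tail of the Gram matrix.

\romannumeral2) We study the error conditionally on the input innovations and deduce $L^{2\nu}$ convergence.

\romannumeral3) We average over the innovations to obtain efficiency and its rate.

\romannumeral4) We show by examples that the results are sharp.

In the proofs we take $\delta_d=1$. This loses nothing, since dividing $d_l$ and $\err_l$ by $\delta_d$ and multiplying $h_{l,j}$ by $\delta_d$ preserves \eqref{error} and the regressors. Unless Assumption \ref{ass_pe} is invoked, constants depend only on $N$, $\kappa$, $\delta_d$, $P_0$, $\err_0$, the laws of the $e_j$, and the order of the moment considered. In particular, they do not depend on $\{\mu_l\}$.

\subsection{Tail probability of the Gram matrix of the regression vectors}

\begin{defn}\label{def_linear}
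Let $\xi$ be either $[e_0,\dots,e_{k-1}]^T$ or a standard Gaussian vector. A random matrix $\Phi$ with $N$ columns is called linear in $\xi$ if $\Phi=\bar\Phi+Y$, where $\bar\Phi$ is deterministic and $Yv=T_v\xi$ for all $v\in\R^N$. Here the $T_v$ are deterministic matrices, linear in $v$, with $\|T_v\|\le\kappa\|v\|$.
\end{defn}

The Gram matrix of such a $\Phi$ dominates a fixed fraction of its mean, up to a defect whose size does not grow with the number of rows.

\begin{thm}\label{thm_defect}
There are constants $c_0\in(0,1/2]$, $c$ and $C$, depending only on $N$, $\kappa$ and the laws of the $e_j$, such that the following holds for every $\Phi$ that is linear in $\xi$.

\romannumeral1) There is a random variable $\Xi_0\ge0$ with
\begin{align}\label{defect0}
Y^TY\succeq c_0\E[Y^TY]-\Xi_0I,\qquad \Prob(\Xi_0>K)\le C\exp(-cK),\quad K\ge0 .
\end{align}

\romannumeral2) There are deterministic vectors $\alpha_1,\dots,\alpha_{N^2}$ of norm at most $\kappa$ with
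\begin{align}\label{defect}
\Phi^T\Phi\succeq c_0\E[\Phi^T\Phi]-\Xi I,\qquad \Xi\triangleq\Xi_0+2\sum_{i=1}^{N^2}(\alpha_i^T\xi)^2 .
\end{align}
\end{thm}

\begin{proof}
We first treat one direction by the classical characteristic function method for small-ball probabilities; see \cite{rv} for related bounds on linear images. Fix $v$ with $\|v\|\le1$, and suppose that $K\triangleq\E\|Yv\|^2=\|T_v\|_F^2\ge4\kappa^2$.

Taylor's formula gives $|\E\exp(\mathrm ix\xi_j)-1+x^2/2|\le\E\min\{x^2\xi_j^2,|x\xi_j|^3\}$. By uniform integrability, there is $\delta\in(0,1]$ such that this is at most $x^2/4$ for all $j$ and all $|x|\le\delta$. With the $1$-Lipschitz function $\chi(x)\triangleq\min\{|x|,(\delta-|x|)_+\}$, we therefore have
\[
|\E\exp(\mathrm ix\xi_j)|\le\exp(-\chi(x)^2/4),\qquad x\in\R .
\]
Let $w$ be a standard Gaussian vector independent of $\xi$, and put $\zeta=T_v^Tw$. For $s>0$, integrating in the two possible orders gives
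\begin{align}\label{fourier}
\E\exp\Big(-\frac{s^2}2\|T_v\xi\|^2\Big)=\E\exp(\mathrm is\zeta^T\xi)\le\E\exp(-\Theta^2/4),
\end{align}
where $\Theta\triangleq(\sum_j\chi(s\zeta_j)^2)^{1/2}$.

Each $\zeta_j$ is centered Gaussian with variance at most $\kappa^2$, and these variances sum to $K$. Fix $s$ so small that $\E[w_1^2I_{\{|w_1|\le\delta/(2s\kappa)\}}]\ge1/2$. Since $\chi(x)=|x|$ for $|x|\le\delta/2$, we get $\E\Theta^2\ge s^2K/2$. Moreover, $\Theta$ is an $s\kappa$-Lipschitz function of $w$. Lemma \ref{lem_gauss}\,\romannumeral1) now gives $\E\Theta\ge s\sqrt K/2$ and
\[
\Prob(\Theta\le s\sqrt K/4)\le\exp\big(-K/(32\kappa^2)\big).
\]
Hence \eqref{fourier} is at most $2\exp(-2aK)$ for a constant $a>0$. With $c_0\triangleq\min\{1/2,a/(2s^2)\}$, Markov's inequality yields
\begin{align}\label{pointwise}
\Prob\big(\|Yv\|\le2\sqrt{c_0K}\big)\le2\exp(-aK).
\end{align}

Next we make this bound uniform in $v$. Let $\Xi_0$ be the positive part of $\lambda_{\max}(c_0\E[Y^TY]-Y^TY)$. It suffices to bound its tail for $K\ge\max\{4\kappa^2,1/c_0\}$. Put
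\[
U\triangleq I+\E[Y^TY],\qquad \eta\triangleq\frac a{2N},\qquad
\mathcal V\triangleq\{v:\|v\|\le1,\ \E\|Yv\|^2=K\}.
\]
In the norm $\|U^{1/2}v\|$, the set $\mathcal V$ lies in a ball of radius $\sqrt{1+K}$. By the usual volume argument, it contains an $\exp(-\eta K)$-net with at most $(1+2\sqrt{1+K}\exp(\eta K))^N$ points. Also $\E\|YU^{-1/2}\|_F^2\le N$, so
\[
\Prob\big(\|YU^{-1/2}\|>\exp(\eta K)\big)\le N\exp(-2\eta K).
\]
Apply \eqref{pointwise} at the points of the net. With probability at least $1-C\exp(-cK)$,
\[
\|Yv\|\ge2\sqrt{c_0K}-1\ge\sqrt{c_0K}\qquad\text{for all }v\in\mathcal V .
\]
A unit vector $v$ with $\E\|Yv\|^2\ge K$ has a multiple in $\mathcal V$, so on this event it satisfies $\|Yv\|^2\ge c_0\E\|Yv\|^2$. Every other unit vector satisfies $c_0\E\|Yv\|^2\le K$. Thus $\Xi_0\le K$ on this event, which proves \romannumeral1).

For \romannumeral2), let the columns of $O$ form an orthonormal basis of the column space of $\bar\Phi$. For a unit vector $v$,
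\[
2|(\bar\Phi v)^TYv|\le2\|\bar\Phi v\|\,\|O^TY\|_F\le\tfrac12\|\bar\Phi v\|^2+2\|O^TY\|_F^2 .
\]
The matrix $O^TY$ has at most $N^2$ entries, each of the form $\alpha^T\xi$ with $\|\alpha\|\le\kappa$. Expanding $\|\bar\Phi v+Yv\|^2$ and using \romannumeral1) gives \eqref{defect}.
\end{proof}

\begin{cor}\label{cor_normal}
Let $\Phi$ be linear in $\xi$, and let $Q\succeq P_0^{-1}$ be deterministic. Put $H=Q+\Phi^T\Phi$, $\bar H=\E H$ and $\beta=\lmin(\bar H)^{-1/2}$.

\romannumeral1) We have $H\succeq c_0\bar H-\Xi I$ and $\|\bar H^{1/2}H^{-1}\bar H^{1/2}\|\le C(1+\Xi)$.

\romannumeral2) The $i$-th column of $\Phi\bar H^{-1/2}$ has the form $x_i+T_i\xi$, with $x_i,T_i$ deterministic, $\|x_i\|^2+\|T_i\|_F^2\le1$ and $\|T_i\|\le\kappa\beta$.

\romannumeral3) Every entry of $\bar H^{-1/2}H\bar H^{-1/2}-I$ has the form $\alpha^T\xi+\xi^T\Gamma\xi-\tr\Gamma$, where $\Gamma$ is symmetric and
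\begin{align}\label{coeff}
\|\alpha\|\le2\kappa\beta,\qquad\|\Gamma\|_F\le\kappa\beta,\qquad\|\Gamma\|\le\kappa^2\beta^2,\qquad\sum_s|\Gamma_{ss}|\le1 .
\end{align}
\end{cor}

\begin{proof}
The first claim of \romannumeral1) follows from \eqref{defect}. Since $I\preceq\|P_0\|H$, it implies $c_0\bar H\preceq(1+\|P_0\|\Xi)H$, which is the second claim. Part \romannumeral2) follows from $\E[\Phi^T\Phi]\preceq\bar H$ and Definition \ref{def_linear}. For entry $(i,j)$ in \romannumeral3), take $\alpha=T_i^Tx_j+T_j^Tx_i$ and $\Gamma=(T_i^TT_j+T_j^TT_i)/2$. The bounds follow from \romannumeral2), the last one through $\sum_s|\Gamma_{ss}|\le\|T_i\|_F\|T_j\|_F$.
\end{proof}

Let $\cE$ be the $\sigma$-field generated by all the $e_j$. The central object of the analysis is
\begin{align}\label{Wk}
W_k\triangleq\E[P_k^{-1}\mid\cE]=P_0^{-1}+\sum_{l=1}^k\sum_{j=1}^{l-1}h_{l,j}h_{l,j}^T+\Psi_k^T\Psi_k,
\qquad \omega_k\triangleq\lmin(W_k).
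\end{align}
Here $\Psi_k$ has rows $(\mu_l+\sum_{j<l}g_{l,j}e_j)^T$, $1\le l\le k$, so it is linear in $[e_0,\dots,e_{k-1}]^T$. The sequence $\omega_k$ is nondecreasing and bounded below by $1/\|P_0\|$, and $\omega_k$ depends only on $e_0,\dots,e_{k-1}$.

Under Assumption \ref{ass_pe}, a small value of $\omega_k$ essentially requires one innovation of size at least a multiple of $k$. That innovation must also arrive before much information has been collected. This leads to the following bound.

\begin{thm}\label{thm_tail}
Let Assumptions \ref{ass_noise}--\ref{ass_pe} hold, and suppose that for some $\nu\ge2$,
\begin{align}\label{tailcond}
\sup_j\Prob(|e_j|>x)\le Cx^{-\nu},\qquad x>0 .
\end{align}
Then there are $c_1>0$ and a sequence $\varrho_k\to0$ such that
\[
\Prob(\omega_k<t)\le\varrho_k\,t\,k^{-\nu},\qquad 1\le t\le c_1k .
\]
\end{thm}

\begin{proof}
Fix $t\ge1$ and put $q_j\triangleq\Prob(\omega_j<t)$. No constant below depends on $t$.

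Write the submatrix of $\Psi_k$ with rows $k/2<l\le k$ as $\bar\Phi+Y$, and let $S=\bar\Phi^TY$. By \eqref{Wk} and \eqref{defect0},
\[
W_k\succeq W_k-W_{\lfloor k/2\rfloor}\succeq c_0\E[G_k-G_{\lfloor k/2\rfloor}]-(\Xi_0+2\|S\|)I .
\]
By Assumption \ref{ass_pe}, there is $a>0$ such that the first term on the right dominates $4akI$ for large $k$. Hence there is $C_1\ge1$ such that, for $k\ge C_1t$, the event $\{\omega_k<t\}$ implies $\Xi_0>ak$ or $\|S\|>ak$.

We have $S=\sum_{j<k}S_je_j$, where $S_j=\sum_{\max\{j,k/2\}<l\le k}\mu_lg_{l,j}^T$. These matrices satisfy $\|S_j\|\le C$ for all $j$, and
\[
\|S_j\|\le\tau_k\triangleq\sup_l\|\mu_l\|\sum_{i>k/4}f_i\quad\text{for }j\le k/4,\qquad\text{where }\tau_k\to0 .
\]
Let $\eta=a/(N(\nu+1))$. Apply Lemma \ref{lem_fn} to each entry of $\pm S$, with $x=ak/N$, $y=\eta k$ and total variance at most $Ck$. This gives
\[
\Prob\Big(\|S\|>ak,\ \max_{j<k}\|S_j\||e_j|\le\eta k\Big)\le Ck^{-\nu-1}.
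\]
For $j<k$, the event $\{\omega_k<t\}$ is contained in $\{\omega_j<t\}$, which is independent of $e_j$. Therefore
\begin{align}\label{recursion}
q_k\le\sum_{j=0}^{k-1}q_j\,\Prob\big(\|S_j\||e_j|>\eta k\big)+Ck^{-\nu-1},\qquad k\ge C_1t .
\end{align}

Put $s_k=1+\sum_{j<k}q_j$. Chebyshev's inequality in \eqref{recursion} gives $q_k\le Ck^{-2}s_k$, so $s_{k+1}\le(1+Ck^{-2})s_k$ for $k\ge C_1t$. Since $s_k\le k+1$ always, it follows that
\[
\sup_ks_k\le Ct,\qquad\text{and}\qquad q_k\le Ctk^{-2}\quad\text{for }k\ge C_1t .
\]
Now let $k\ge4C_1t$ and return to \eqref{recursion}, this time using \eqref{tailcond}. The terms with $j\le k/4$ contribute at most $Ct(\tau_k/k)^\nu$. The other terms contribute at most $Ck\cdot tk^{-2}\cdot k^{-\nu}$. The theorem follows with $c_1=1/(4C_1)$ and $\varrho_k=C(\tau_k^\nu+1/k)$.
\end{proof}

\subsection{$L^{2\nu}$ convergence of the RLS algorithm}

Given $\cE$, the regressors are Gaussian, with a mean that may be very large or very irregular. The next result holds uniformly in that mean and requires no excitation.

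\begin{pro}\label{pro_cond}
Under Assumptions \ref{ass_noise} and \ref{ass_gain}, for every $p\ge2$ and $k\ge1$, almost surely,
\begin{align}
\label{cond_p}&\E\big[\|W_k^{1/2}\err_k\|^p\mid\cE\big]\le C,\\
\label{cond_2}&\big\|W_k^{1/2}\E[\err_k\err_k^T\mid\cE]W_k^{1/2}-\delta_d^2I\big\|\le C/\omega_k .
\end{align}
\end{pro}

\begin{proof}
All expectations in this proof are conditional on $\cE$. The matrix $\Phi$ with rows $\phi_1^T,\dots,\phi_k^T$ is then linear in the standard Gaussian vector $d=[d_1,\dots,d_k]^T$, and the matrices $T_v$ are strictly lower triangular. We apply Corollary \ref{cor_normal} with $H=P_k^{-1}$, $\bar H=W_k$ and $\beta=\omega_k^{-1/2}\le\|P_0\|^{1/2}$. Define
\begin{align*}
X&\triangleq W_k^{1/2}\err_k,&\Delta&\triangleq W_k^{-1/2}P_k^{-1}W_k^{-1/2}-I,\\
L&\triangleq W_k^{-1/2}\Phi^Td,&b&\triangleq W_k^{-1/2}P_0^{-1}\err_0 .
\end{align*}
Then \eqref{error} reads $(I+\Delta)X=L+b$, and $\|b\|\le C\beta$.

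The $i$-th entry of $L$ is $x_i^Td+d^TT_id$, where $\tr T_i=0$. It therefore has the form $\alpha^Td+d^T\Gamma d-\tr\Gamma$, with $\Gamma$ symmetric and
\begin{align}\label{coeffL}
\|\alpha\|\le1,\qquad\|\Gamma\|_F\le1,\qquad\|\Gamma\|\le\kappa\beta .
\end{align}
By \eqref{coeff}, \eqref{coeffL} and Lemma \ref{lem_gauss}, for every $p\ge2$,
\begin{align}\label{LDelta}
\|L\|_{L^p}\le C,\qquad\|\Delta\|_{L^p}\le C\beta .
\end{align}
Moreover, $\|(I+\Delta)^{-1}\|\le C(1+\Xi)$. Since $d$ is Gaussian, every moment of $\Xi$ is bounded by a constant. H\"older's inequality now gives \eqref{cond_p}.

Substituting $X=L+b-\Delta X$ into itself, we obtain
\[
X=L+(b-\Delta L)+(\Delta^2X-\Delta b).
\]
By \eqref{cond_p} and \eqref{LDelta}, the three terms have $L^2$ norms $O(1)$, $O(\beta)$ and $O(\beta^2)$. Since $\E L=0$ and $\beta$ is bounded,
\[
\E[XX^T]=\E[LL^T]-\E[\Delta LL^T]-\E[LL^T\Delta]+O(\beta^2).
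\]
The terms $\phi_ld_l$ are martingale differences, so
\[
\E[LL^T]=I-W_k^{-1/2}P_0^{-1}W_k^{-1/2}=I+O(\beta^2).
\]
Finally, let $(\alpha_1,\Gamma_1)$ represent an entry of $\Delta$, and let $(\alpha_2,\Gamma_2)$ and $(\alpha_3,\Gamma_3)$ represent entries of $L$. By Lemma \ref{lem_gauss}\,\romannumeral3), the expected product of these three entries has absolute value at most
\begin{align*}
&8\|\Gamma_1\|\|\Gamma_2\|_F\|\Gamma_3\|_F+2\|\Gamma_1\|\|\alpha_2\|\|\alpha_3\|\\
&\qquad+2\|\alpha_1\|\big(\|\Gamma_2\|\|\alpha_3\|+\|\Gamma_3\|\|\alpha_2\|\big)\le18\kappa^2\beta^2 .
\end{align*}
Hence $\E[\Delta LL^T]=O(\beta^2)$, which proves \eqref{cond_2}.
\end{proof}

\begin{thm}\label{thm_Lp}
Under Assumptions \ref{ass_noise}--\ref{ass_pe} and \eqref{tailcond}, the sequence $\{\|\sqrt k\,\err_k\|^{2\nu}\}$ is uniformly integrable. In particular,
\[
\E\big[\|\err_k\|^{2\nu}\big]=O(k^{-\nu}).
\]
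\end{thm}

\begin{proof}
By \eqref{cond_p}, $\E[\|\sqrt k\,\err_k\|^p\mid\cE]\le C(k/\omega_k)^{p/2}$ for every $p\ge2$. Thus $\|\sqrt k\,\err_k\|^{2\nu}I_{\{\omega_k\ge c_1k\}}$ is bounded in $L^2$.

For $k\ge1/c_1$, split the event $\{\omega_k<c_1k\}$ into $\{\omega_k<1\}$ and the events $\{2^i\le\omega_k<\min(2^{i+1},c_1k)\}$, $i\ge0$. Using $\omega_k\ge1/\|P_0\|$ and Theorem \ref{thm_tail}, we get
\[
\E\big[\|\sqrt k\,\err_k\|^{2\nu}I_{\{\omega_k<c_1k\}}\big]\le C\varrho_k\Big(1+\sum_{i\ge0}2^{i(1-\nu)}\Big)\to0 .
\]
The two statements together give uniform integrability.
\end{proof}

\begin{note}
Condition \eqref{tailcond} always holds with $\nu=2$, and it holds with $\nu=4\gamma$ under the moment assumption of \cite{lkz}. Theorem \ref{thm_Lp} therefore multiplies the exponent $\gamma/2$ of \cite[Theorem 3.2]{lkz} by sixteen.
\end{note}

\subsection{Asymptotic efficiency of the RLS algorithm and its rate}

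It remains to average \eqref{cond_2} over the innovations. Put
\[
V_k\triangleq\E W_k=P_0^{-1}+\E G_k,\qquad D_k\triangleq V_k^{-1/2}W_kV_k^{-1/2}-I .
\]
From now on, $\Xi$ denotes the defect \eqref{defect} of the matrix $\Psi_k$. Define $\Omega_k\triangleq\{\Xi>c_0\lambda_k/2\}$.

\begin{lem}\label{lem_average}
Under Assumptions \ref{ass_noise} and \ref{ass_gain}, if $\lambda_k\ge1$, then
\[
\E\big[\psi(\|D_k\|)\big]\le C\varepsilon(\lambda_k),\qquad
\E\big[(1+\Xi)I_{\{\Omega_k\}}\big]\le C\varepsilon(\lambda_k).
\]
\end{lem}

\begin{proof}
Write $\lambda=\lambda_k$. Apply Corollary \ref{cor_normal} with $H=W_k$ and $\bar H=V_k$, so that $\beta^2\le1/\lambda$. Each entry of $D_k$ equals
\[
\sum_j\alpha_je_j+\sum_{i\ne j}\Gamma_{ij}e_ie_j+\sum_j\Gamma_{jj}(e_j^2-1),
\]
with coefficients satisfying \eqref{coeff}. The first two sums have second moments at most $\|\alpha\|^2$ and $2\|\Gamma\|_F^2$, and both bounds are $O(1/\lambda)$.

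In the third sum, split $e_j^2$ according to whether $e_j^2\le\lambda$, and center the two parts. By \eqref{eps}, the truncated sum has second moment at most $\|\Gamma\|_F^2\lambda\varepsilon(\lambda)\le\kappa^2\varepsilon(\lambda)$. The remaining sum has $L^1$ norm at most $2\varepsilon(\lambda)\sum_j|\Gamma_{jj}|\le2\varepsilon(\lambda)$. The first claim now follows from the properties of $\psi$ and from $1/\lambda\le4\varepsilon(\lambda)$.

On $\Omega_k$ we have $1+\Xi\le C\lambda\psi(\Xi/\lambda)$. We may therefore treat the summands of $\Xi$ separately. By \eqref{defect0}, $\lambda\E\psi(\Xi_0/\lambda)\le\E\Xi_0^2/\lambda\le C/\lambda$. Each other summand is $2Z^2$, where $Z=\sum_j\alpha_je_j$ and $\|\alpha\|\le\kappa$. Let $Z'$ be the same sum with $e_j$ replaced by the centered version of $e_jI_{\{e_j^2\le\lambda\}}$, and let $Z''=Z-Z'$. By independence and \eqref{eps},
\[
\E(Z')^4\le3\kappa^4+16\kappa^4\lambda\varepsilon(\lambda),\qquad\E(Z'')^2\le\kappa^2\varepsilon(\lambda).
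\]
Since $\lambda\psi(2Z^2/\lambda)\le C\big((Z')^4/\lambda+(Z'')^2\big)$, the second claim follows.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm_main}
Let Assumptions \ref{ass_noise} and \ref{ass_gain} hold.

\romannumeral1) For every $k$ with $\lambda_k\ge1$,
\begin{align}\label{main}
\Big\|\CR(k)^{-1/2}\,\E\big[\err_k\err_k^T\big]\,\CR(k)^{-1/2}-I\Big\|\le C\varepsilon(\lambda_k).
\end{align}
In particular, if $\lambda_k\to\infty$, the RLS algorithm is asymptotically efficient in the covariance sense.

\romannumeral2) If $\lambda_k\to\infty$, it is also asymptotically efficient in the distribution sense:
\[
\CR(k)^{-1/2}\err_k\xrightarrow{d}\mathcal N(0,I).
\]

\romannumeral3) If Assumption \ref{ass_pe} and \eqref{tailcond} hold as well, then
\[
\E\big[F(\sqrt k\,\err_k)\big]\to\E[F(Z)],\qquad Z\sim\mathcal N(0,\delta_d^2R^{-1}),
\]
for every continuous function $F$ with $|F(x)|\le C(1+\|x\|^{2\nu})$.
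\end{thm}

\begin{proof}
\romannumeral1) Let $J\triangleq V_k^{1/2}W_k^{-1}V_k^{1/2}=(I+D_k)^{-1}$. By Corollary \ref{cor_normal}\,\romannumeral1), we always have $\|J\|\le C(1+\Xi)$. Outside $\Omega_k$ we have $W_k\succeq c_0V_k/2$, and hence $\|J\|\le2/c_0$ and $\omega_k\ge c_0\lambda_k/2$.

Multiply the matrix in \eqref{cond_2} by $V_k^{1/2}W_k^{-1/2}$ on the left and by its transpose on the right. This gives
\begin{align}\label{step1}
\big\|V_k^{1/2}\E[\err_k\err_k^T\mid\cE]V_k^{1/2}-J\big\|\le\frac{C\|J\|}{\omega_k}\le\frac C{\lambda_k}+C(1+\Xi)I_{\{\Omega_k\}}.
\end{align}

Since $\E D_k=0$, we have $\E J-I=\E[J-I+D_k]$. The eigenvalues of $J-I+D_k$ are $x^2/(1+x)$, where $x>-1$ runs over the eigenvalues of $D_k$. This quantity is at most $\psi(x)$ when $x\ge0$, and at most $\|J\|\min\{\psi(x),1\}$ when $x<0$. Consequently,
\begin{align}\label{step2}
\|J-I+D_k\|\le C\psi(\|D_k\|)+C(1+\Xi)I_{\{\Omega_k\}}.
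\end{align}
Taking expectations in \eqref{step1} and \eqref{step2} and using Lemma \ref{lem_average}, we obtain
\[
\big\|V_k^{1/2}\E[\err_k\err_k^T]V_k^{1/2}-I\big\|\le C\varepsilon(\lambda_k).
\]
The matrix $M=(\E G_k)^{1/2}V_k^{-1/2}$ satisfies $\|M\|\le1$ and $\|MM^T-I\|\le\|P_0^{-1}\|/\lambda_k$. Multiplying by $M$ on the left and by $M^T$ on the right proves \eqref{main}.

\romannumeral2) By Lemma \ref{lem_average}, $D_k\to0$ in probability, so $\omega_k\ge(1-\|D_k\|)\lambda_k\to\infty$ in probability. The conditional bound \eqref{LDelta} then shows that $W_k^{-1/2}P_k^{-1}W_k^{-1/2}\to I$ in probability. It follows that
\begin{align}\label{lln}
(\E G_k)^{-1/2}P_k^{-1}(\E G_k)^{-1/2}\to I\quad\text{in probability},
\end{align}
and the same holds with $G_k$ in place of $P_k^{-1}$.

The rest is a standard martingale argument. Fix $v\in\R^N$, and for $l\le k$ put
\[
s_l=v^T(\E G_k)^{-1/2}\phi_l,\qquad s_l'=s_lI_{\{s_1^2+\dots+s_l^2\le\|v\|^2+1\}} .
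\]
Each $s_l'$ is determined by $\cE$ and $d_1,\dots,d_{l-1}$, and $\sum_l(s_l')^2\le\|v\|^2+1$. Successive conditioning gives
\[
\E\exp\Big(\mathrm i\sum_ls_l'd_l+\frac12\sum_l(s_l')^2\Big)=1 .
\]
Now $\sum_ls_l^2\to\|v\|^2$ in probability, so $s_l'=s_l$ for all $l\le k$ with probability tending to one. By bounded convergence, $\E\exp(\mathrm i\sum_ls_ld_l)\to\exp(-\|v\|^2/2)$. Thus $(\E G_k)^{-1/2}\sum_l\phi_ld_l\xrightarrow{d}\mathcal N(0,I)$. The claim follows from \eqref{error}, \eqref{lln} and Slutsky's theorem.

\romannumeral3) Under Assumption \ref{ass_pe}, $k\CR(k)\to\delta_d^2R^{-1}$. Part \romannumeral2) gives $\sqrt k\,\err_k\xrightarrow{d}Z$, and Theorem \ref{thm_Lp} makes $F(\sqrt k\,\err_k)$ uniformly integrable.
\end{proof}

\begin{note}
In the setting of \cite{lkz} described in Remark \ref{rem_compare}, $\lambda_k$ has order $k$, and \eqref{main} becomes
\[
k\big(\E[\err_k\err_k^T]-\CR(k)\big)=O(\varepsilon(k)).
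\]
The right side is $o(1)$ under Assumption \ref{ass_noise} alone. It is $O(k^{1-\nu/2})$ under bounded moments of order $\nu\in(2,4]$. Both conclusions of \cite[Theorem 3.3]{lkz} thus hold already for $\gamma=1$, and the covariance statement holds with remainder $O(1/k)$.
\end{note}

\begin{note}
The excitation in Theorem \ref{thm_main} can be very weak. Take $m=n=1$, $|a_1|<1$ and $u_l=e_l/\sqrt{l+1}$. Then $\E G_k$ is diagonal, with entries of order $k$ and $\log k$. The input vanishes asymptotically, yet the RLS algorithm attains the CRLB for both parameters.
\end{note}

\subsection{Sharpness of the moment conditions and of the rate}

The examples use the system $y_l=b_1u_{l-1}+d_l$, with $\delta_d=1$, $P_0=1$, $\err_0=2$ and an input that depends only on $\{e_j\}$. Conditionally on $\cE$, formula \eqref{error} gives
\begin{align}\label{fir}
\err_k\sim\mathcal N\Big(\frac2{1+G_k},\frac{G_k}{(1+G_k)^2}\Big).
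\end{align}

\begin{thm}\label{thm_sharp}
For this system, the following statements hold.

\romannumeral1) Let the $e_j$ be independent with any common law of zero mean and unit variance, and let $u_l=e_l$. Then $\lambda_k=k$, and the left side of \eqref{main} is at least $c\,\varepsilon(k)$ for all $k\ge1$.

\romannumeral2) If uniform integrability is deleted from Assumption \ref{ass_noise}, the RLS estimate can be inconsistent, even under Assumptions \ref{ass_gain} and \ref{ass_pe}.

\romannumeral3) Let $\nu>2$, and let $\ell(x)\ge1$ be any function tending to infinity. There is an input satisfying Assumptions \ref{ass_noise}--\ref{ass_pe}, with identically distributed innovations, such that
\[
\Prob(|e_0|>x)\le\ell(x)x^{-\nu}\quad(x\ge1),\qquad
\limsup_{k\to\infty}\E\big[|\sqrt k\,\err_k|^{2\nu}\big]=\infty .
\]
\end{thm}

\begin{proof}
\romannumeral1) Put $Z=G_k-k=\sum_{j<k}(e_j^2-1)$. By \eqref{fir}, $\E\err_k^2=\E(1+G_k)^{-1}+3\E(1+G_k)^{-2}$. Apply Jensen's inequality to the second term. For the first, use
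\[
\frac1{1+G_k}=\frac1{1+k}-\frac Z{(1+k)^2}+\frac{Z^2}{(1+k)^2(1+G_k)} .
\]
Since $1+G_k\le2k+Z$, this gives
\begin{align}\label{lower}
\E\err_k^2-\frac1k\ge\frac1{(1+k)^2}\Big(1+\E\frac{Z^2}{2k+Z}\Big).
\end{align}
On $[-1,\infty)$, the functions $x^2/(2+x)$, $\psi(x)$ and $\varphi(x)\triangleq\exp(-x)-1+x$ are comparable up to absolute constants. By independence,
\[
\E\varphi(Z/k)=\Big(1+\E\varphi\Big(\frac{e_0^2-1}k\Big)\Big)^k-1\ge k\,\E\varphi\Big(\frac{e_0^2-1}k\Big).
\]
The last factor in \eqref{lower} is therefore at least $c\big(1+k^2\E\psi((e_0^2-1)/k)\big)$. On the other hand,
\[
k\varepsilon(k)=k^2\E\psi(e_0^2/k)\le4+4k^2\E\psi\big((e_0^2-1)/k\big).
\]
Hence $k\E\err_k^2-1\ge c\,\varepsilon(k)$.

\romannumeral2) Let $u_l=e_l$, where $e_l$ takes each of the values $\pm(l+2)$ with probability $(l+2)^{-2}/2$ and is zero otherwise. Then $\E G_k=k$. With probability $\prod_{i\ge2}(1-i^{-2})=1/2$, all inputs vanish, and then $\err_k=2$ for every $k$.

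\romannumeral3) Starting from $k_0=1$, we choose integers $k_j\ge2k_{j-1}$ recursively and put
\[
x_j=2^jk_j,\qquad p_j=j(k_{j-1}/k_j)^\nu=j(2^jk_{j-1})^\nu x_j^{-\nu}.
\]
Take $k_j$ so large that
\[
p_jx_j^2\le2^{-j-1},\qquad p_j\le2^{-j}\ell(x)x^{-\nu}\quad\text{for }1\le x\le x_j .
\]
This is possible because $\nu>2$ and $\inf_{1\le x\le y}\ell(x)(y/x)^\nu\to\infty$ as $y\to\infty$. Let the common law of the innovations give mass $p_j/2$ to each of $\pm x_j$. Place the remaining mass symmetrically on two points of $[-1,1]$ so that the variance is one. This law satisfies the stated tail bound.

Define the input by
\[
\phi_l=u_{l-1}=1+\sum_{1\le j<l}x_j^{-1}I_{\{l\le k_j\}}e_j .
\]
Its filter is dominated by $f_i=\sum_jx_j^{-1}I_{\{i\le k_j\}}$, and $\sum_{i\ge1}f_i=1$. Also $\E\phi_l^2\to1$. Thus Assumptions \ref{ass_noise}--\ref{ass_pe} hold.

Condition on $e_j=-x_j$, and note that $j\le k_{j-1}$. For $l\le k_{j-1}$, the second moment of $\phi_l$ is at most $2$. For $k_{j-1}<l\le k_j$, the constant $1$ is cancelled, and $\phi_l=\sum_{j<i<l}e_i/x_i$ has second moment at most $1/k_j$. Hence $\E[G_{k_j}\mid e_j=-x_j]\le3k_{j-1}$.

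Since $G_k\ge\phi_1^2=1$, the variance in \eqref{fir} is at least $1/(4G_k)$. Jensen's inequality now gives
\[
k_j^\nu\,\E|\err_{k_j}|^{2\nu}\ge k_j^\nu\,\E(4G_{k_j})^{-\nu}\ge k_j^\nu\,\frac{p_j}2\,(12k_{j-1})^{-\nu}=\frac{j}{2\cdot12^\nu}\to\infty .\qedhere
\]
\end{proof}

\begin{note}
For identically distributed innovations, $k\varepsilon(k)$ increases to $\E e_0^4$. By \eqref{main} and part \romannumeral1), the relative gap is therefore $O(1/\lambda_k)$ for all admissible systems if and only if $\E e_0^4<\infty$.

Next, let $\nu_0\ge2$ and $p>2\nu_0$. Part \romannumeral3), with $\nu=p/2$ and $\ell(x)=1+\log x$, gives innovations with a finite moment of order $\nu_0$ for which $\E|\sqrt k\,\err_k|^p$ is unbounded. The exponent in Theorem \ref{thm_Lp} is thus the largest possible.
\end{note}

\section{Conclusion}\label{sec_conclusion}

For ARX systems with Gaussian noise and signals of finite gain, the RLS algorithm without projection is asymptotically efficient whenever the CRLB tends to zero and the input innovations are uniformly square integrable. This lowers the moment order in \cite{lkz} from twenty to two and answers the question on excitation raised there. The relative gap to the CRLB has worst-case order $\varepsilon(\lambda_k)$. In the quasi-stationary setting, $\nu$ moments of the input give exactly $2\nu$ convergent moments of the normalized error.

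Two questions remain. Our proofs use the linearity of the signals, so they do not cover adaptive or nonlinear feedback. It would also be useful to know whether the exponent $2\nu$ persists without persistent excitation.

\appendix

\section*{Useful tools}

\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}\label{lem_gauss}
Let $w$ be a standard Gaussian vector.

\romannumeral1) (Theorems 3.20 and 5.6 in \cite{blm}) If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(w)\le L^2$, and for $t>0$,
\[
\Prob\big(F(w)\le\E F(w)-t\big)\le\exp\big(-t^2/(2L^2)\big).
\]

\romannumeral2) (Theorem 5.10 in \cite{janson}) If $q$ is a polynomial of degree at most two and $p\ge2$, then $\|q(w)\|_{L^p}\le C_p\|q(w)\|_{L^2}$, where $C_p$ depends only on $p$.

\romannumeral3) If $q_i=\alpha_i^Tw+w^T\Gamma_iw-\tr\Gamma_i$ with $\Gamma_i$ symmetric, then $\E q_i^2=\|\alpha_i\|^2+2\|\Gamma_i\|_F^2$ and
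\[
\E[q_1q_2q_3]=8\tr(\Gamma_1\Gamma_2\Gamma_3)+2\big(\alpha_2^T\Gamma_1\alpha_3+\alpha_1^T\Gamma_2\alpha_3+\alpha_1^T\Gamma_3\alpha_2\big).
\]
\end{lem}

To verify \romannumeral3), diagonalize $\Gamma_i$. This gives the second moment and $\E q_i^3=8\tr\Gamma_i^3+6\alpha_i^T\Gamma_i\alpha_i$. The mixed formula follows by polarization.

\begin{lem}\label{lem_fn}
(Fuk and Nagaev \cite{fn}) Let $Z_1,\dots,Z_k$ be independent and centered, with $\sum_j\E Z_j^2\le s^2$. For $x,y>0$,
\[
\Prob\Big(\sum_jZ_j\ge x,\ \max_jZ_j\le y\Big)\le\Big(\frac{\mathrm e\,s^2}{xy}\Big)^{x/y}.
\]
\end{lem}

\end{document}
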